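# Exact shape keeping under small sensor mismatches: a criterion and graph classifications for smooth communication-free formation control

Claude

*Autonomous unpublished manuscript*

**Abstract.** When every agent measures relative positions with its own unknown scale factor and misalignment, displacement-based formations generally deform and drift. We determine when both effects can be removed exactly, so that the agents stop at a similar copy of the target for all small constant mismatches. We allow every finite-dimensional, time-invariant, continuously differentiable controller that uses no communication and is locally exponentially stabilizing with perfect sensors. We first give a necessary and sufficient rank condition, valid for every directed sensing graph, target and dimension $m\ge2$. For undirected graphs and generic targets, we then show that $m$-connectivity suffices, even without controller memory, and that $(m-1)$-connectivity does not. Finally, we classify the admissible connected undirected graphs in the plane, for targets with distinct positions, and in space, for generic targets. In space, a 2-connected graph is admissible exactly when it has at most seven disjoint groups of agents with at most two outside neighbors each, and is not a ring of seven groups joined by single edges.

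## I. Introduction

A swarm keeps a shape by letting each robot compare what it senses with a target. This mechanism is fragile when neighbors disagree about what they sense. Mismatched distances make rigid formations deform and move [2], and mismatched compasses do the same to planar displacement-based formations [3]. Garcia de Marina [1] exhibited the effect in any dimension when each agent has its own scale factor and misalignment. He left open how to choose the graph and the other parameters so that the formation is more robust.

Local estimators can remove the motion [4]. The general theory in [5] does so without communication for distance-, bearing-, displacement- and angle-based laws. The formation then stops at the shape perceived by the sensors that keep regulating, which is the desired shape when those sensors are unbiased.

In this paper, we ask whether the distortion can be removed too when all sensors are mismatched as in [1]. A mismatch common to all agents cannot be seen in a static formation, so the natural goal is to stop at a similar copy of the target. We call a controller *immune* if it does so for all small constant mismatches. We consider all finite-dimensional, time-invariant, $C^1$, communication-free controllers that are locally exponentially stabilizing with perfect sensors.

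The paper makes three contributions. Firstly, Theorem 1 gives a rank condition that is necessary and sufficient for an immune controller to exist, for every directed graph, target and dimension. When it fails, every controller in the class distorts the shape to first order, even if drift is tolerated. Secondly, Theorem 2 shows that $m$ is the exact connectivity that guarantees immunity for undirected graphs and generic targets in $\mathbb R^m$. The controller it provides is memoryless. Thirdly, we turn the rank condition into a complete description of the admissible connected undirected graphs. Corollary 1 treats planar targets with distinct positions, and Theorem 3 treats generic targets in space. The obstruction is not a lack of information, since some inadmissible graphs have measurements that determine the shape.

The closest constructions are the complex Laplacian [6], which stabilizes planar shapes up to similarity on 2-rooted graphs, and affine formation control [7], which needs $(m+1)$-rooted graphs and leaves affine deformations free. Our planar design is essentially that of [6]. What is new in the plane is that no controller in our class can do with less. Angle-based laws [8] also use quantities that ignore calibration, and with communication any connected planar network can tolerate misaligned frames [9]. We borrow the use of principal minors from [6], [10], and the use of convex embeddings in rigidity from [12]. Generic stability of a fixed directed distance-based law is studied in [11]. Our necessity argument is in the spirit of the internal model principle [13].

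## II. Preliminaries

### A. Notation

There are $n\ge2$ agents with positions $p_i\in\mathbb R^m$, $m\ge2$, stacked in $p$. Let
$$\mathbb G=\{aR: a>0,\ R\in SO(m)\},\qquad \mathfrak g=\{\sigma I+\Omega:\sigma\in\mathbb R,\ \Omega^T=-\Omega\}.$$
A *similarity field* is a map $\xi(r)=Xr+b$ with $X\in\mathfrak g$, and it is *rigid* if $\sigma=0$. Similarity fields form a space of dimension $h=m+1+\binom m2$, which is $4$ in the plane and $7$ in space. Such a field is determined by its values at $m$ affinely independent points.

*Generic* means outside a proper algebraic subset of $\mathbb R^{mn}$ that depends on the graph. We often *specialize*: a homogeneous linear system with coefficients polynomial in $p$ has, at generic $p$, a solution space no larger than at any other configuration. Only finitely many such systems occur for each graph. For a vector $s$ indexed by the agents, $s(U)=\sum_{i\in U}s_i$.

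### B. Graph theory

The sensing graph $\mathcal G$ has node set $\mathcal V$, and agent $i$ senses its neighbors $\mathcal N_i$. The graph may be directed in Sections III and IV and is undirected afterwards. The *star* of $i$ is $\{i\}\cup\mathcal N_i$. For $W\subseteq\mathcal V$ let $\partial W=\bigcup_{i\in W}\mathcal N_i\setminus W$. A $k$-connected graph has more than $k$ nodes and stays connected after deleting fewer than $k$ of them. A *leaf* is a node of degree one.

A *fragment* is a nonempty set $W$ with $|\partial W|\le2$. We write $\nu(U)$ for the largest number of pairwise disjoint fragments contained in $U$. A graph is a *seven-ring* if its nodes can be split into seven parts so that exactly seven edges join different parts, and these edges link the parts in a cycle.

### C. Results from the literature

**(F1)** [14] Given subspaces $V_i$ and integers $k_i\ge0$, the largest size of an independent family with at most $k_i$ vectors chosen from each $V_i$ is $\min_U\big(\dim\sum_{i\in U}V_i+k(\mathcal V\setminus U)\big)$.

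**(F2)** [15] Let $\delta\le b$ be integer set functions vanishing at $\emptyset$, with $\delta$ supermodular and $b$ submodular. Then some integer vector $s$ satisfies $\delta(U)\le s(U)\le b(U)$ for all $U$.

**(F3)** [16], [17] Consider $\dot w=\sum_iB_iu_i$, $e_i=C_iw$, with $w\in\mathbb R^N$. If $\operatorname{rank}(B_i)_{i\notin U}+\operatorname{rank}(C_i)_{i\in U}\ge N$ for all $U$, then some linear time-invariant compensators from $e_i$ to $u_i$ make the closed loop Hurwitz.

**(F4)** [18], [19] If all leading principal minors of a real (complex) matrix $\Gamma$ are nonzero, then $-\Delta\Gamma$ is Hurwitz for some real (complex) diagonal $\Delta$.

**(F5)** [20] Let a graph be $m$-connected and let $\mathcal R$ consist of $m$ nodes. The nodes can be placed in $\mathbb R^{m-1}$ so that any $m$ of them are affinely independent and each node outside $\mathcal R$ lies in the convex hull of its neighbors.

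**(F6)** [21] Let $H$ be a connected simple graph with generic positions in $\mathbb R^3$. Let $\mu(H)$ be the dimension of the space of families $(\xi_i)$ of rigid fields such that $\xi_i$ and $\xi_j$ agree at $p_i$ and $p_j$ for every edge $ij$. Then
$$\mu(H)=\max_{\mathcal P}\big(6|\mathcal P|-5E(\mathcal P)\big),$$
where $\mathcal P$ runs over the partitions of the nodes and $E(\mathcal P)$ counts the edges between parts. This is the molecular theorem. It is usually stated for minimum degree two, and attaching a leaf adds one to both sides.

## III. Formation control with imperfect sensing

### A. Desired shapes and measurements

Fix a target $p^*$. Let $\mathcal T=\{\mathbf 1_n\otimes b\}$ be the space of translations. The desired shape is $p^*+\mathcal T$, and its similar copies form the submanifold
$$\Sigma=\{(Sp_j^*+b)_{j}:S\in\mathbb G,\ b\in\mathbb R^m\}.$$
The tangent space $\mathcal K$ of $\Sigma$ at $p^*$ consists of the restrictions of similarity fields, so $\dim\mathcal K\le h$.

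Let $Z_ip$ be the matrix with columns $p_j-p_i$, $j\in\mathcal N_i$, and let $z_i^*=Z_ip^*$. As in [1], agent $i$ measures
$$y_i=A_iZ_ip,\qquad A_i\in\mathbb G\ \text{constant and unknown}.\tag{1}$$

### B. Agents' dynamics and immunity

A *controller* is a system
$$\dot x_i=f_i(x_i,y_i),\qquad \dot p_i=u_i=g_i(x_i,y_i),\tag{2}$$
where $x_i$ has any finite dimension and $f_i,g_i$ are $C^1$ near $(0,z_i^*)$ and vanish there. It may be designed with full knowledge of $\mathcal G$ and $p^*$. It is *memoryless* if there are no states $x_i$.

The controller is *regular* if, with all $A_i=I$, the Jacobian of the closed loop modulo $\mathcal T$ is Hurwitz at $(p^*,0)$. For $A=(A_i)$ near the identity, the implicit function theorem then gives a locally unique steady state, which is $C^1$ in $A$ and exponentially stable modulo $\mathcal T$:
$$f_i(\tilde x_i,A_iZ_i\tilde p)=0,\qquad g_i(\tilde x_i,A_iZ_i\tilde p)=\tilde v\qquad(i\in\mathcal V).\tag{3}$$

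**Definition 1.** A regular controller is *distortion-free* if $\tilde p\in\Sigma$ for all $A$ near the identity. It is *immune* if, in addition, $\tilde v=0$ for all such $A$.

**Remark 1.** Tuning the weights of the standard law does not give immunity. With $D=\operatorname{diag}(A_i)$ and $\overline L=L\otimes I_m$, its steady state satisfies $D\overline L\tilde p-\overline Lp^*=-\mathbf 1_n\otimes\tilde v$. Differentiating at $D=I$ in the scale factor $a_i$ and summing over the agents gives $n\,\partial\tilde v/\partial a_i=-(\overline Lp^*)_i$. For a connected undirected graph with positive weights, this vanishes for every $i$ only if all the $p_i^*$ coincide.

## IV. An exact criterion for immunity

### A. What a group of agents can measure

A *local functional* of agent $i$ is a map $v\mapsto\lambda(Z_iv)$ with $\lambda$ linear. It is a *shape functional* if $\lambda(Xz_i^*)=0$ for all $X\in\mathfrak g$. Linearized angles and ratios of distances are examples. For $U\subseteq\mathcal V$ define:

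- $\rho(U)$, the dimension of the span of the shape functionals of the agents in $U$;
- $\gamma(U)$, the rank of the map $X\mapsto(Xz_i^*)_{i\in U}$ on $\mathfrak g$;
- the *deficiency* $\delta(U)=m|U|-\rho(U)$.

The functions $\rho$ and $\gamma$ are monotone and submodular. Hence $\delta$ is supermodular and, on disjoint sets, superadditive.

The motions that the shape functionals of $U$ do not detect form the space
$$\mathcal M(U)=\{v:Z_iv\in\mathfrak gz_i^*\ \text{for all } i\in U\}.$$
Let $\mathcal M_0(U)$ consist of those that vanish outside $U$. Then
$$\delta(U)=\dim\mathcal M(U)-m|\mathcal V\setminus U|\le\dim\mathcal M_0(U).\tag{4}$$
If $W\cup\partial W$ contains $m$ affinely independent target points, then $\rho(W)\le m|W\cup\partial W|-h$. Therefore
$$\delta(W)\ge h-m|\partial W|.\tag{5}$$

### B. From functionals to controllers

Suppose that some shape functionals have been selected, together with some further local functionals that we call *pose functionals*. Let $\Pi_i$ be the nearest-point projection onto the submanifold $\mathbb Gz_i^*$, which is smooth near $z_i^*$. To each selected functional we associate the error
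$$\lambda\big(y_i-\Pi_i(y_i)\big)\quad\text{(shape)},\qquad\lambda(y_i-z_i^*)\quad\text{(pose)}.\tag{6}$$
In both cases the derivative at $z_i^*$ is $\lambda$. Let $e_i$ stack the errors of agent $i$.

**Lemma 1.** *Suppose that the pose functionals have independent restrictions to $\mathcal K$. Then every regular controller made of linear time-invariant compensators from $e_i$ to $u_i$ is immune.*

*Proof.* At $p=(Sp_j^*)_j$ with $S\in\mathbb G$, we have $y_i=A_iSz_i^*\in\mathbb Gz_i^*$. So all shape errors vanish for $S$ and $A$ near the identity. The pose errors, as a function of $S$, have a surjective derivative when $S$ and all $A_i$ equal $I$. Hence they vanish at some $S(A)$ that tends to $I$ as $A$ tends to the identity. This configuration, with $x=0$ and $\tilde v=0$, solves (3). By uniqueness it is the steady state. ∎

### C. The criterion

**Theorem 1.** *For any directed graph, any $m\ge2$ and any target $p^*$, the following are equivalent.*

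1. *There is a regular distortion-free controller.*
2. *There is an immune controller.*
3. *Every nonempty $U\subseteq\mathcal V$ satisfies*
$$\delta(U)\le m+\gamma(U).\tag{7}$$

*Proof.* Clearly 2 implies 1.

*1 implies 3.* Linearize (2) at $(p^*,0)$ with $A_i=\exp(\tau X_i)$, $X_i\in\mathfrak g$. This gives
$$\dot\chi_i=F_i\chi_i+G_i\eta_i,\qquad\dot\pi_i=H_i\chi_i+J_i\eta_i,\qquad\eta_i=Z_i\pi+X_iz_i^*.\tag{8}$$
Let $Q_i$ be the quotient of $\mathbb R^{\dim x_i}\times\mathbb R^m$ by the subspace $\{(F_i\chi,H_i\chi)\}$, so that $\dim Q_i\ge m$. Let $P_i\eta$ and $T_iw$ be the classes of $(G_i\eta,J_i\eta)$ and $(0,w)$.

By regularity, the map $(\pi,\chi,w)\mapsto(\dot\chi_i,\dot\pi_i-w)_i$ given by (8) with all $X_i=0$ is onto. Hence
$$(\pi,w)\mapsto(P_iZ_i\pi-T_iw)_{i\in U}\quad\text{is onto } Q_U:=\textstyle\bigoplus_{i\in U}Q_i.\tag{9}$$
The subspace
$$Y=\{(P_i(Xz_i^*)-T_iw)_{i\in U}:X\in\mathfrak g,\ w\in\mathbb R^m\}$$
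has dimension at most $\gamma(U)+m$.

Now differentiate (3) at $\tau=0$. For every choice of $(X_i)$ we obtain $\pi$ and $w$ with $P_i(Z_i\pi+X_iz_i^*)=T_iw$ for all $i$. The controller is distortion-free, so $\pi\in\mathcal K$. Thus $Z_i\pi=Xz_i^*$ for a single $X\in\mathfrak g$, and
$$(P_i(X_iz_i^*))_{i\in U}\in Y\quad\text{for all }(X_i).$$

Let $(\phi_i)_{i\in U}$ be a functional on $Q_U$ that vanishes on $Y$. The $X_i$ can be chosen independently, so each $\phi_iP_iZ_i$ is a shape functional of agent $i$. Also $\sum_i\phi_iT_i=0$. If $\sum_i\phi_iP_iZ_i=0$, then $\phi=0$ by (9). Therefore
$$\rho(U)\ge\dim Q_U-\dim Y\ge m|U|-m-\gamma(U),$$
which is (7).

*3 implies 2.* Put $b(\emptyset)=0$ and $b(U)=m+\gamma(U)$ otherwise. This function is monotone and submodular. By (F2), there is an integer vector $s$ with $\delta\le s\le b$ on all subsets.

Shape functionals vanish on $\mathcal K$, and all local functionals vanish on $\mathcal T$. So $\delta(\mathcal V)\ge\dim\mathcal K\ge b(\mathcal V)$, and these three numbers equal $s(\mathcal V)$. Consequently
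$$0\le b(\mathcal V)-b(\mathcal V\setminus i)\le s_i\le\delta(\mathcal V)-\delta(\mathcal V\setminus i)\le m.$$

We have $\rho(U)\ge\sum_{i\in U}(m-s_i)$ for all $U$. By (F1), we can select $m-s_i$ shape functionals of each agent $i$, all independent. There are $mn-\dim\mathcal K$ of them, so their common kernel is $\mathcal K$.

Next, the local functionals of the agents in $U$, restricted to $\mathcal K$, span a space of dimension $\gamma(U)\ge s(U)-m$. By (F1), we can select $\dim\mathcal K-m$ pose functionals with independent restrictions to $\mathcal K$, at most $s_i$ of them at agent $i$.

Altogether we have $N=m(n-1)$ independent functionals with common kernel $\mathcal T$, and each agent has at most $m$. Apply (F3) to the linearized plant on $\mathbb R^{mn}/\mathcal T$, with outputs $e_i$. For $U=\emptyset$ the input rank is $N$. For $U\ne\emptyset$ the input rank is $m(n-|U|)$ and the output rank is at least $N-m(n-|U|)$. So stabilizing compensators exist, and Lemma 1 shows that they are immune. ∎

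The first implication used only the derivative of $\tilde p$. Hence, when (7) fails, every regular controller has a distortion of first order along some direction of mismatch.

Distance-based, angle-based and adaptive laws may leave the orientation, the scale or some estimates undetermined, and then they are not regular. The next result covers them.

**Proposition 1.** *Consider a controller (2), not necessarily regular. Suppose that there are $c,\alpha>0$ such that, whenever $\epsilon=\|p(0)-p^*\|+\|x(0)\|+\max_i\|A_i-I\|$ is small enough,*
$$\|\dot p(t)\|+\|\dot x(t)\|+\operatorname{dist}(p(t),\Sigma)\le c\,\epsilon\,e^{-\alpha t}\quad\text{for all }t\ge0.$$
*Then $\delta(U)\le h$ for all $U$.*

*Proof.* Scale the initial errors and the mismatches by $\tau$, divide the estimate by $\tau$, and let $\tau\downarrow0$ at fixed $t$. It follows that every solution of (8) has $\operatorname{dist}(\pi(t),\mathcal K)\to0$.

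This remains true after we factor out the unobservable subspace of each pair $(H_i,F_i)$. After this reduction $\chi\mapsto(F_i\chi,H_i\chi)$ is injective, so $\dim Q_i=m$.

Let $v\in\mathcal M(U)$ satisfy $P_iZ_iv=0$ for all $i\notin U$. These vectors form a space of dimension at least $\delta(U)$, by (4). Choose $X_i$ with $X_iz_i^*=-Z_iv$ for $i\in U$, and $X_i=0$ otherwise. Then $P_i\eta_i=0$ for all $i$ at $\pi=v$. So $\pi\equiv v$ is part of a constant solution, and $v\in\mathcal K$. ∎

## V. Memoryless immunity and the connectivity threshold

From now on the graph is undirected. We call it *$m$-rooted* if there are $m$ agents, each with at least $m-1$ neighbors, such that every nonempty set $W$ avoiding them has $|\partial W|\ge m$. Every $m$-connected graph is $m$-rooted.

We will design the controller at a configuration that lies in a hyperplane and then transfer it to generic targets.

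**Lemma 2.** *Suppose that every nonempty $W\subseteq\mathcal F$ has $|\partial W|\ge m$. Then there are points $q_j\in\mathbb R^{m-1}$, any $m$ of them affinely independent, and weights $w_{ij}\ge0$ supported on the edges, such that*
$$\textstyle\sum_jw_{ij}=1,\qquad q_i=\sum_jw_{ij}q_j\qquad(i\in\mathcal F).$$
*Moreover, all principal minors of $I-(w_{ij})_{i,j\in\mathcal F}$ are nonzero.*

*Proof.* We may assume $\mathcal F\ne\emptyset$, so that $|\mathcal V\setminus\mathcal F|\ge m$. Add all edges between agents outside $\mathcal F$. The new graph is $m$-connected, and the agents in $\mathcal F$ keep their neighbors. Apply (F5) with $\mathcal R\subseteq\mathcal V\setminus\mathcal F$ to obtain the points and weights.

Suppose that a principal submatrix has a null vector, and let $W$ be the set where its modulus is largest. Then no positive weight leaves $W$. An extreme point of $\{q_i\}_{i\in W}$ would be a convex combination of other points of this set, which is impossible. ∎

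**Theorem 2.** *Let $m\ge2$ and let $p^*$ be generic. Every $m$-rooted graph, and in particular every $m$-connected graph, admits a memoryless immune controller. Some $(m-1)$-connected graphs admit no regular distortion-free controller of any order.*

*Proof.* Let $r_0,\dots,r_{m-1}$ be the roots, and apply Lemma 2 to the set $\mathcal F$ of the remaining agents. After an affine change of coordinates, $q_{r_0}=0$ and $q_{r_a}$ is the $a$-th unit vector. We regard $q$ as a configuration in $\mathbb R^{m-1}\times\{0\}\subset\mathbb R^m$. Agent $r_0$ will not move, so we consider vectors $v$ with $v_{r_0}=0$.

*Followers.* Give each $i\in\mathcal F$ the $m$ coordinates of $v_i-\sum_jw_{ij}v_j$. These are shape functionals at $q$. By Lemma 2, they all vanish exactly when $v_j=Mq_j$ for all $j$, where
$$M=[v_{r_1}\ \cdots\ v_{r_{m-1}}]\in\mathbb R^{m\times(m-1)}.$$

*Roots.* The vectors $q_j-q_{r_a}$, $j\in\mathcal N_{r_a}$, span $\mathbb R^{m-1}$. Multiply $Z_{r_a}v$ by a right inverse of the $(m-1)$-row matrix that they form. The result is an $m\times(m-1)$ matrix $M^a(v)$, which equals $M$ when $v_j=Mq_j$ on the star of $r_a$.

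For $1\le a\le m-1$, give $r_a$ the following $m$ functionals, indexed by $b=1,\dots,m$.

- For $b<a$, the shape functional $M^a_{ba}+M^a_{ab}$.
- For $b=a>1$, the shape functional $M^a_{aa}-M^a_{11}$.
- For $b>a$, and for $b=a=1$, the pose functional $M^a_{ba}$.

The first two kinds are shape functionals because they vanish on the first $m-1$ columns of any $\sigma I+\Omega$. There are $1+\binom m2=\dim\mathfrak g$ pose functionals.

*Minors.* Let $\Gamma(q)$ be the square matrix of all these functionals. Order its rows and columns by agent, with the followers first and then $r_1,\dots,r_{m-1}$, and within each agent by coordinate.

The follower block is $(I-(w_{ij}))\otimes I_m$, whose leading minors are nonzero by Lemma 2. Its Schur complement is obtained by replacing every $M^a$ with $M$. Row $(a,b)$ is then $M_{ba}$ plus a combination of entries from earlier columns of $M$. So the Schur complement is unit lower triangular, and all leading minors of $\Gamma(q)$ are nonzero.

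*Generic targets.* For a configuration $p$, compose the map $\lambda$ of each shape functional with the orthogonal projection onto $(\mathfrak gZ_ip)^\perp$. This produces shape functionals at $p$ and changes nothing at $q$.

Each star of $q$ spans a hyperplane, so $X\mapsto XZ_iq$ is injective on $\mathfrak g$. The projections are therefore rational in $p$ and regular at $q$. Hence the resulting matrix $\Gamma(p^*)$ has nonzero leading minors for generic $p^*$.

By (F4), a diagonal gain $u=-\Delta e$, with $u_{r_0}=0$, is regular. Since $\Gamma(p^*)$ is invertible, the pose functionals have no common zero on $\mathcal K/\mathcal T$ other than $0$. This space has dimension $\dim\mathfrak g$, so they are independent on it. Lemma 1 applies.

*Sharpness.* Take the complete bipartite graph $K_{m-1,k}$, and let $U$ be the side with $k$ agents. Each agent of $U$ can turn on its own about the affine hull of the other side. Thus $\dim\mathcal M(U)\ge k$, and $\delta(U)\ge k-m(m-1)$ by (4). This violates (7) for large $k$. ∎

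In the plane the criterion can be evaluated directly.

**Lemma 3.** *Let $m=2$ and let the positions be distinct. If every nonempty $W\subseteq U$ has $|\partial W|\ge2$, then $\mathcal M_0(U)=\{0\}$.*

*Proof.* Adjacent stars share two points, so they move by the same similarity field. On each component $W$ of the subgraph induced by $U$, this field vanishes at the two or more points of $\partial W$. Hence it is zero. ∎

**Corollary 1.** *Let $m=2$, let $\mathcal G$ be connected with $n\ge3$, and let the $p_i^*$ be distinct. An immune controller exists if and only if $\mathcal G$ is 2-connected or becomes so after adding one edge. For generic $p^*$ it can then be chosen memoryless.*

*Proof.* Here (7) reads $\delta(U)\le4$. If one edge is not enough, then $\mathcal G$ has at least three end blocks. Deleting the cut node from each of them leaves three disjoint sets with one outside neighbor each. By (5), their union has deficiency at least $6$.

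Otherwise $\mathcal G$ is 2-rooted, with the ends of the added edge as roots, or any two agents if no edge is needed. Deleting the roots from $U$ lowers $\delta$ by at most $4$. The remaining set has $\delta\le0$, by (4) and Lemma 3. The last claim is Theorem 2. ∎

## VI. Classification in three dimensions

Let $m=3$ and let $p^*$ be generic. For a connected graph with $n\ge3$, we have $\gamma(U)=4$ for nonempty $U$, unless $U$ is a single leaf. Single agents always satisfy (7). So the criterion becomes
$$\delta(U)\le7\quad\text{for all }U.\tag{10}$$

### A. Deficiencies of 2-connected graphs

In this subsection $\mathcal G$ is 2-connected. We bound $\delta(U)$ according to the number of agents outside $U$.

**Lemma 4.** *If $\mathcal G$ is a seven-ring, then $\delta(\mathcal V)\ge8$. If it is not and $\nu(\mathcal V)\le7$, then $\delta(\mathcal V)\le7$.*

*Proof.* In a motion from $\mathcal M(\mathcal V)$, each star moves by a unique similarity field. Adjacent fields agree at two points, so all of them have the same dilation rate. Hence $\delta(\mathcal V)=1+\mu(\mathcal G)$. For a seven-ring, (F6) gives $\mu\ge42-35=7$.

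Conversely, suppose that $\nu(\mathcal V)\le7$ and that a partition with $k$ parts and $E$ crossing edges has $6k-5E\ge7$. Every part meets at least two crossing edges, and a part that meets exactly two is a fragment. Thus $E\ge k$ and $2E\ge3k-7$. The first inequality gives $k\ge7$ and the second gives $k\le7$. So $k=E=7$, and the graph is a seven-ring. ∎

**Lemma 5.** *If $|\mathcal V\setminus U|\ge2$, then $\delta(U)\le\nu(U)$.*

*Proof.* Every nonempty $W\subseteq U$ has $|\partial W|\ge2$. The function $|\partial W|$ is submodular. So if two fragments in $U$ meet, their intersection is a fragment. The minimal fragments in $U$ are therefore disjoint.

Choose one agent from each of them, and call the resulting set $\mathcal Z$. Then $|\mathcal Z|\le\nu(U)$, and $\mathcal F=U\setminus\mathcal Z$ contains no fragment. Lemma 2 gives a planar configuration $q$ with no three points collinear.

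Specialize the system $Z_iv=X_iZ_ip$ for $i\in U$, with $v=0$ outside $U$, to $p=q$. Both at $p^*$ and at $q$, the vector $v$ determines the $X_i$. By (4), it suffices to bound $\dim\mathcal M_0(U)$ at $q$.

The horizontal part of a motion moves each star of $U$ by a planar similarity field. It vanishes by Lemma 3. The vertical part $\zeta$ is an affine function of $q_j$ on each such star, so $\zeta_i=\sum_jw_{ij}\zeta_j$ for $i\in\mathcal F$. By Lemma 2, $\zeta$ is determined by its values on $\mathcal Z$. ∎

The remaining case is a molecular framework pinned at one point that many stars share, and (F6) does not cover it directly.

**Lemma 6.** *Let $U=\mathcal V\setminus\{o\}$. If $\nu(U)\le7$, then $\delta(U)\le7$. If $\nu(U)\le4$, then $\delta(U)\le4$.*

*Proof.* The graph $\mathcal G-o$ is connected, so all stars of a motion in $\mathcal M_0(U)$ have the same dilation rate. Subtracting a dilation centered at $p_o^*$ gives
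$$\delta(U)\le1+\dim\mathcal X.$$
Here $\mathcal X$ is the space of families $(\xi_i)_{i\in U}$ of rigid fields that satisfy the edge conditions of (F6) on $\mathcal G-o$ and the pin conditions $\xi_i(p_o^*)=0$ for $i\in\mathcal N_o$.

*Step 1: contraction.* Call an edge $ij$ of $\mathcal G-o$ *locked* if $\xi_i=\xi_j$ throughout $\mathcal X$. The components of the graph of locked edges are the *clusters*. If there is only one, then $\dim\mathcal X=3$ and we are done.

Otherwise, contract the clusters to obtain a connected graph $H$ with $k\ge2$ nodes and $E$ edges. It is simple, because two edges between the same clusters would force their fields to agree at three noncollinear points. Call a cluster *marked* if it contains a neighbor of $o$.

We now regard $\mathcal X$ as the solution space of a system with one field per cluster. We may specialize this system, or any subsystem, by putting all agents of each cluster at one point, with these points and $p_o$ generic. We call this the *collapsed* configuration.

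*Step 2: sparsity.* We claim that every set $B$ of at least two clusters spans $E(B)$ edges with
$$5E(B)\le6|B|-7.\tag{11}$$
Suppose not, and take a minimal violating set $B$. Each proper nonempty subset $B'$ has $5E(B')\le6|B'|-6$. So every partition $\mathcal P$ of $B$ has $5E(\mathcal P)\ge6|\mathcal P|-6$. By (F6) and specialization, all fields on $B$ are equal. The edges in $B$ are then locked, a contradiction.

By (11), $H$ has no triangle, and the maximum in (F6) is attained by the partition into single nodes. With $\beta=E-k+1\ge0$, this gives
$$\mu(H)=6k-5E=6+E-6\beta\ge7.\tag{12}$$

*Step 3: marked clusters are at distance at least four in $H$.* Work in the collapsed configuration with $p_o=0$. Along a path with points $c_0,c_1,\dots$, consecutive fields differ by a rotation about the line $c_{a-1}c_a$. The velocity of this rotation at $p_o$ is a multiple of $c_{a-1}\times c_a$.

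Up to three consecutive such vectors are generically independent, as one sees by taking $c_0,c_1,c_2$ to be a basis and $c_3=c_0$. So if two marked clusters were joined by a path of length at most three, all fields on that path would be equal. By specialization its edges would be locked, a contradiction.

*Step 4: counting.* For a cluster $C$, let $d^+(C)$ be its degree in $H$, plus one if it is marked. Then $2\le|\partial C|\le d^+(C)$. Call $C$ *thin* if $d^+(C)=2$. Thin clusters are disjoint fragments, so their number $\theta$ is at most $\nu(U)$.

The leaves of $H$ are marked and thin. Let $t_1$ count the leaves, let $t_2$ count the other marked clusters, and put $t=t_1+t_2$. Summing $d^+$ gives $2E+t\ge3k-\theta$, that is,
$$E\le\theta+t+3\beta-3.\tag{13}$$

For each marked cluster, count the edges that meet one of its neighbors. These neighbors are unmarked, so each has degree at least three, or two if it is thin. By Step 3 and the absence of triangles, no neighbor and no edge is counted twice. At most $\theta-t_1$ of the neighbors are thin. Hence $E\ge3t_1+6t_2-(\theta-t_1)$. Together with (12) and (13), this yields
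$$3t_1+5t_2\le2\theta+3\beta-3,\qquad7\le\mu(H)\le3+\theta+t-3\beta.\tag{14}$$

*Step 5: the case $\theta\le4$.* Now (14) gives $3\beta\le t\le\beta+1$. So $\beta=0$ and $t\le1$. But a tree with $k\ge2$ nodes has two leaves. Hence this case cannot occur, which proves the second claim.

*Step 6: the case $\theta\le7$.* Now (14) gives
$$3t_1+5t_2\le11+3\beta,\qquad\mu(H)\le10+t-3\beta.$$
In the collapsed configuration, consider the $\mu(H)$-dimensional space defined by the edge conditions. Let $\kappa$ be the rank, on this space, of the map $(\xi_C)\mapsto(\xi_C(p_o))_{C\text{ marked}}$. Then $\dim\mathcal X\le\mu(H)-\kappa$. It suffices to show that $\kappa\ge4+t-3\beta$.

Translations give rank three on any one entry. Turning a leaf about its edge changes only the entry of that leaf. Therefore
$$\kappa\ge3+\min(t_1,t-1).$$

- If $\beta\ge2$, then $t\le3+\beta$, so $4+t-3\beta\le7-2\beta\le3\le\kappa$.
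- If $\beta=1$, then $t_2\le2$, so $\kappa\ge3+(t-2)=4+t-3\beta$.
- If $\beta=0$, then $H$ is a tree and $2\le t_1\le t\le3$. Choose two marked clusters so that the third one, if there is one, is a leaf. The path between the two has at least four edges, and these can be turned independently. By Step 3, these motions and the translations give rank six on the two entries. A third marked cluster adds one. So $\kappa\ge4+t$.

In all cases $\dim\mathcal X\le6$, which proves the first claim. ∎

### B. The admissible graphs

**Theorem 3.** *Let $m=3$, let $\mathcal G$ be connected and undirected with $n\ge4$, and let $p^*$ be generic. Let $\mathcal G$ have $\ell$ leaves, let $\mathcal Y$ be the set of their neighbors, and let $\mathcal G_0$, with node set $\mathcal V_0$, be the graph that remains after deleting these leaves. An immune controller exists if and only if the following three conditions hold.*

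*(a) $\mathcal G_0$ is 2-connected and $|\mathcal Y|=\ell\le2$.*

*(b) $\mathcal V_0\setminus\mathcal Y$ contains at most $7-3\ell$ pairwise disjoint fragments.*

*(c) $\mathcal G_0$ is not a seven-ring.*

*Proof.* A leaf has no nonzero shape functional, so its deficiency is $3$. By (5), any other set with exactly one outside neighbor has deficiency at least $4$.

Let $\delta_0$ and $\nu_0$ refer to $\mathcal G_0$. Suppose that (a) holds. If the neighbor of a leaf lies in $U$, then the rest of its star determines the velocity of that leaf. Otherwise this velocity is free. By (4),
$$\delta(U)\le\delta_0(U\cap\mathcal V_0)+3|\mathcal Y\setminus U|,\qquad\delta(\mathcal V)=\delta_0(\mathcal V_0).\tag{15}$$

*Necessity.* Assume (10). Superadditivity gives $\ell\le2$. Two leaves cannot have the same neighbor $y$, since they and the remaining agents other than $y$ would give deficiency at least $9$.

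If $|\mathcal V_0|=2$, then $\mathcal G$ is a path on four agents, and its two halves give deficiency at least $8$. If $\mathcal G_0$ has a cut node, take two components of its complement, each with its attached leaves. These also give at least $8$. This proves (a).

A fragment in $\mathcal V_0\setminus\mathcal Y$ has deficiency at least $1$, by (5). Superadditivity now gives (b). Lemma 4 and (15) give (c).

*Sufficiency.* Let $U_0=U\cap\mathcal V_0$ and $j=|\mathcal Y\setminus U|$. Among disjoint fragments of $\mathcal G_0$ in $U_0$, at most $\ell-j$ meet $\mathcal Y$. By (b),
$$\nu_0(U_0)\le7-3\ell+(\ell-j)\le7-3j.$$
Moreover, $|\mathcal V_0\setminus U_0|\ge j$. Apply Lemma 4, Lemma 6 or Lemma 5 to $\mathcal G_0$, according as $|\mathcal V_0\setminus U_0|$ is zero, one or larger. In each case $\delta_0(U_0)\le7-3j$. Then (15) gives (10), and Theorem 1 provides the controller. ∎

**Remark 2.** In Corollary 1 and Theorem 3, the criterion is exactly $\delta\le h$. By Proposition 1, the excluded graphs therefore remain excluded for exponentially convergent laws that leave the orientation, the scale or internal estimates undetermined.

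## VII. Examples

The nine-agent planar tree in the experiment of [1] has four leaves. By Theorem 1 and Corollary 1, no regular controller on it is distortion-free.

Adding the edge $(6,7)$ creates the path $1,2,\dots,9$, and this is enough. Write the positions and the mismatches $A_k$ as complex numbers, and let $\zeta_k=(p_{k+1}-p_k)/(p_{k+1}^*-p_k^*)$. The agents can implement the complex-Laplacian law
$$\dot p_1=0,\qquad\dot p_k=d_kA_k(\zeta_k-\zeta_{k-1})\quad(2\le k\le8),\qquad\dot p_9=d_9(1-A_9\zeta_8).$$
With unit gains and perfect sensors, the leading minors in the variables $p_2,\dots,p_9$ are nonzero, because $p_k^*\ne p_1^*$ for $k\ge2$. So (F4) provides stabilizing complex gains $d_k$. For small mismatches, the agents converge from any initial condition to
$$p_k=p_1+(p_k^*-p_1^*)/A_9.$$
Only the sensor of agent 9 affects the result, and it changes only the size and orientation.

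In space, with generic targets, a cycle of six agents admits an immune controller and a cycle of seven does not. Likewise, $K_{2,7}$ admits one and $K_{2,8}$ does not. In $K_{2,8}$ the measurements determine the shape up to similarity, since each of the two hubs sees all eight remaining agents. However, those eight agents can turn about the line through the hubs without noticing. The hubs see the seven relative angles, but they have only six inputs through which to impose steady-state constraints.

## VIII. Conclusions

We have determined when smooth, time-invariant, communication-free and locally exponentially stabilizing control can keep a formation at rest and exactly similar to its target under small scale factor errors and misalignments. The answer is the rank condition (7). For undirected graphs and generic targets, it yields the sharp connectivity threshold $m$ and complete classifications in the plane and in space.

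The results are local, and they do not quantify how large the mismatches may be. They do not address time-varying or nonsmooth laws, or convergence slower than exponential. It remains open whether the admissible graphs in space that are not 3-rooted need controller memory. A combinatorial form of (7) for $m\ge4$, or for directed graphs in space, is also open.
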